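# A sharp noise bound for the projected stochastic gradient method on nonconvex feasible sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermoliev and Norkin proved that the stochastic gradient method with projection on a regular nonconvex set finds points that are stationary with respect to a convex cone of normals. We determine how far this can be improved for a smooth objective. Let $\Delta(x)$ be the distance from the antigradient to the smaller, limiting normal cone. For a compact set, bounded unbiased noise of variance at most $\sigma^2$ and Robbins–Monro steps, the cluster points with the lowest objective value satisfy $\Delta\le\sigma/\sqrt2$ almost surely. For steps $k^{-\gamma}$, $1/2<\gamma\le1$, the constant is best possible, even on regular sets. If the last $m$ gradients are averaged, the worst case lies between $\sigma/\sqrt{2m}$ and $\sigma/\sqrt m$.

We also construct a nonregular set in $R^3$ on which the method with standard Gaussian noise converges to the global *maximum* of a linear objective. This happens with probability close to one if it starts nearby with a small step.

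**Key words:** stochastic gradient method, nonconvex projection, limiting normal cone, gradient averaging, lower bound.

## 1 Introduction

Consider the problem

$$\text{minimize } F(x)\quad\text{subject to}\quad x\in X\subset R^n, \tag{1}$$

where $F$ is continuously differentiable, $X$ is compact, and only noisy gradients are observed. The procedure of Ermoliev and Norkin [5], with averaging window $m$ and initial index $k_0$, is

$$x^{k_0}\in X,\qquad x^{k+1}\in\Pi_X(x^k-\rho_ks^k), \tag{2}$$

$$s^k=\frac1{n_k}\sum_{i=k-n_k+1}^{k}\big(\nabla F(x^i)+\varepsilon^i\big),\qquad n_k=\min\{m,\,k-k_0+1\}. \tag{3}$$

Here $\Pi_X$ denotes the set of nearest points. The case $m=1$ is the usual projected stochastic gradient method. The point $x^k$ and the noise terms $\varepsilon^i$, $i<k$, are measurable with respect to a filtration $\mathcal F_k$, and

$$\mathbf E(\varepsilon^k|\mathcal F_k)=0,\qquad \mathbf E(\|\varepsilon^k\|^2|\mathcal F_k)\le\sigma^2,\qquad \|\varepsilon^k\|\le C. \tag{4}$$

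The steps are positive and deterministic, with

$$\sum\rho_k=\infty,\qquad\sum\rho_k^2<\infty. \tag{5}$$

For sets that are regular in the sense of Section 3, Theorem 5.1 of [5] states that the cluster points minimal in $F$ a.s. satisfy $-\nabla F(x)\in N_X(x)$, where $N_X$ is a convex cone. Davis, Drusvyatskiy, Kakade and Lee [4] obtained Clarke stationarity on definable sets. On a nonconvex set such conditions may hold at points with feasible descent directions. Without noise more is known: Pauwels [10] and Olikier and Waldspurger [9] showed that projected gradient descent accumulates only at points without such directions. In particular, $-\nabla F(x)$ then belongs to the limiting normal cone $N_X^L(x)$.

We ask how much of this survives in the presence of noise. Define the residual

$$\Delta(x)=\operatorname{dist}\big(-\nabla F(x),N^L_X(x)\big).$$

Under (4), (5), we prove that the minimal cluster points a.s. satisfy

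$$\Delta(x)\le\kappa_m:=\sigma\,\frac{\sqrt{m+1}+\sqrt{m-1}}{2m}\le\frac{\sigma}{\sqrt m}. \tag{6}$$

Conversely, for $\rho_k=k^{-\gamma}$ and each $\kappa<\sigma/\sqrt{2m}$, we construct a regular set and a convex objective for which the method converges to a point with $\Delta>\kappa$. This occurs from an open set of initial points, with probability tending to one as $k_0\to\infty$. Thus $N_X$ cannot be replaced by $N_X^L$ in [5] for any fixed window, and for $m=1$ the exact worst-case residual is $\sigma/\sqrt2$.

Section 2 explains the mechanism on a helix, and Section 3 gives the definitions. Section 4 proves (6). Section 5 constructs nonregular sets on which the method converges to the global maximum, for bounded and for Gaussian noise. Section 6 constructs the regular example, and Section 7 concludes.

## 2 A claim process on a helix

Consider the helix

$$\Gamma(\tau)=(R\cos2\pi\tau,\ R\sin2\pi\tau,\ \tau).$$

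One turn has height $1$ and length $L=\sqrt{1+4\pi^2R^2}$. Fix $g\in(0,1/2)$ and put

$$\mu=\frac1{2L^2},\qquad G=g-\mu .$$

We take $R$ large, so that $G>0$. Let $F(x)=Gx_3$, and let the observed gradient be $(g-m\theta_k)e_3$, where the $\theta_k$ are independent Bernoulli variables with mean $\mu/m$. Like the increments of the risk processes in [5], it consists of a steady premium and a rare claim. With a full window,

$$-s^k=(J_k-g)e_3,\qquad J_k=\theta_{k-m+1}+\dots+\theta_k,\qquad \mathbf EJ_k=\mu .$$

For unit steps, the projection keeps the claims and discards almost all of the premium.

**Lemma 2.1** *For every sufficiently large $R$ there is $\mu'<\mu$ such that, for all real $\tau$ and integer $j$, each point of the helix nearest to $\Gamma(\tau)+(j-g)e_3$ has the form $\Gamma(\tau+j+t)$ with $t>-\mu'$.*

**Proof.** The number $t$ minimizes $4R^2\sin^2\pi t+(t+g)^2$. Comparison with $t=0$ gives $-2g\le t\le0$ and $2R|\sin\pi t|\le g$. Since $2g<1$, all minimizers tend to $0$ as $R\to\infty$. They satisfy $2\pi R^2\sin2\pi t+t=-g$, so $L^2t\to-g$. Take $\mu'=g'/L^2$ with $g<g'<1/2$. □

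Hence the height grows on average by at least $\mu-\mu'>0$ per step. The noise has variance $m\mu-\mu^2$, which is below $\sigma^2:=m\mu$. The slope of $F$ along the helix is

$$\frac GL=2G\cdot\frac{\sigma}{\sqrt{2m}}. \tag{7}$$

The factor $2G$ is arbitrarily close to $1$ if we take $g$ close to $1/2$ and then $R$ large.

**Remark 2.1** Directed motion produced by unbiased noise in a periodic medium is known in physics as the ratchet effect (see Reimann [11]). The purpose of the helix is to obtain this effect on a set without stationary points.

## 3 Normal cones and regular feasible sets

**Definition 3.1** *A vector $\nu$ is a proximal normal to a closed set $X$ at $x$ if $x\in\Pi_X(x+t\nu)$ for some $t>0$. The cone $N^L_X(x)$ consists of all limits of proximal normals at points of $X$ tending to $x$.*

We use the following standard facts [2], [12]. The mapping $N_X^L$ has a closed graph. A proximal normal at $x$ remains one for every closed subset containing $x$. It has nonpositive inner product with the initial velocity of any curve leaving $x$ within $X$. The antigradient of a $C^2$ function at a local minimum over $X$ is a proximal normal.

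**Definition 3.2** *(Norkin; see [5]) A function $\psi$ is generalized differentiable if there is an upper semicontinuous mapping $\overline\partial\psi$ with nonempty convex compact values such that, at every $x$,*

$$\psi(y)=\psi(x)+\langle\nu,y-x\rangle+o(\|y-x\|)\quad\text{uniformly in }\nu\in\overline\partial\psi(y). \tag{8}$$

*We call $X$ regular if $X=\{\psi\le0\}$ for such a function, with $0\notin\overline\partial\psi(x)$ whenever $\psi(x)=0$.*

This is the assumption on $X$ in [5]. It does not imply Clarke regularity. Smooth and convex functions are generalized differentiable, and the class is closed under finite maxima and compositions, with the usual rules for $\overline\partial$ [5]. The cone $N_X(x)$ is generated by $\overline\partial\psi(x)$ if $\psi(x)=0$, and is zero if $\psi(x)<0$. It contains $N^L_X(x)$ (see [1, Section 2.4]), so nearest points are also projections in the sense of [5].

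Throughout, $d^k=(x^{k+1}-x^k)/\rho_k$. By (2),

$$\|d^k\|\le2\|s^k\|,\qquad -(s^k+d^k)\ \text{ is a proximal normal at }x^{k+1}. \tag{9}$$

Under (4), $\|d^k\|\le C_0$ for a deterministic constant $C_0$.

## 4 Upper bound for the residual

**Theorem 4.1** *Let $X$ be any compact set, let $F\in C^1(R^n)$, and let (4), (5) hold. Then a.s. every cluster point $x'$ of (2), (3) with $F(x')=\liminf_kF(x^k)$ satisfies $\Delta(x')\le\kappa_m$. In particular, if $F(x^k)$ converges, this holds for all cluster points.*

**Remark 4.1** Xu, Jin and Yang [13] bounded the mean squared residual *at the iterates* of a constant-step method with batches of size $m$. Their bound contains a term of order $\sigma^2/m$. At the iterates, a nonvanishing residual occurs even on an interval (Zheng and Lamperski [14]). On convex sets it does not prevent approach to stationary points (Davis and Drusvyatskiy [3]). The usual argument compares $x^{k+1}$ with $x^k$ and would give $\sigma/\sqrt m$ here. We compare it with a better feasible point, supplied by the following form of the decrease principle [2].

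**Lemma 4.1** *Let $x\in X$ and $t,\kappa>0$. Suppose that $\operatorname{dist}(-c,N_X^L(y))>\kappa$ for all $y\in X$ with $\|y-x\|\le t$. Then there is a unit vector $u$ with $x+tu\in X$ and $\langle c,u\rangle\le-\kappa$.*

**Proof.** For $\eta>0$, minimize $\langle c,y-x\rangle+\kappa\sqrt{\|y-x\|^2+\eta^2}$ over $y\in X$, $\|y-x\|\le t$. A minimizer with $\|y-x\|<t$ would have a proximal normal within $\kappa$ of $-c$. So $\|y-x\|=t$, and comparison with $x$ gives $\langle c,y-x\rangle\le\kappa\eta-\kappa t$. Let $\eta\to0$ and use compactness. □

**Proof of Theorem 4.1.**

$1^0$. Fix $\bar x\in X$ and $\kappa$ with $\Delta(\bar x)>\kappa>\kappa_m$. Put

$$c=\nabla F(\bar x),\qquad \beta=\frac{\sigma\sqrt{m-1}}m,\qquad t=\kappa-\beta,\qquad 4\alpha=\kappa^2+t^2-\frac{\sigma^2}m .$$

Since $\kappa_m\ge\beta$ and $\kappa_m^2+(\kappa_m-\beta)^2=\sigma^2/m$, both $t$ and $\alpha$ are positive. For small $\delta>0$ we have $\operatorname{dist}(-c,N^L_X(y))>\kappa$ at all $y\in X$ within $3\delta$ of $\bar x$.

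Let $k$ be large and $\|x^k-\bar x\|\le2\delta$. Then $x^{k-m+1},\dots,x^{k+1}$ lie within $3\delta$ of $\bar x$, and $t\rho_k\le\delta$. Lemma 4.1 gives a unit vector $u^k$ with $x^k+t\rho_ku^k\in X$ and $\langle c,u^k\rangle\le-\kappa$. Take the lexicographically first one, which is $\mathcal F_k$-measurable. If $\|x^k-\bar x\|>2\delta$, put $u^k=0$.

$2^0$. Suppose $\|x^k-\bar x\|\le2\delta$, and write $\zeta^k=s^k-c$. The nearest point property and (9) give

$$\|d^k+s^k\|^2\le\|tu^k+s^k\|^2,\qquad \|d^k+\zeta^k\|^2\ge\kappa^2 .$$

Expanding and subtracting, we obtain

$$2\langle c,d^k\rangle\le\|\zeta^k\|^2+2t\langle\zeta^k,u^k\rangle-\kappa^2+t^2-2t\kappa. \tag{10}$$

Let $\bar\varepsilon^k=m^{-1}\sum_{i=k-m+1}^k\varepsilon^i$ and $W_k=\|\bar\varepsilon^k\|^2+2t\langle\bar\varepsilon^k,u^k\rangle$. In (10), replace $\zeta^k$ by $\bar\varepsilon^k$, and $\langle c,d^k\rangle$ by $(F(x^{k+1})-F(x^k))/\rho_k$. The error is at most a constant times the oscillation of $\nabla F$ on the $3\delta$-ball. Hence $\delta$ can be fixed so that

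$$F(x^{k+1})-F(x^k)\le\rho_k\Big[\tfrac12\big(W_k-\kappa^2+t^2-2t\kappa\big)+\alpha\Big].$$

$3^0$. We have $\mathbf E(\langle\varepsilon^k,u^k\rangle|\mathcal F_k)=0$. The sum of the other $m-1$ terms of $\bar\varepsilon^k$ has second moment at most $\beta^2$, given $\mathcal F_{k-m+1}$. Therefore

$$\mathbf E(W_k|\mathcal F_{k-m+1})\le\sigma^2/m+2t\beta.$$

With $D_k=W_k-\mathbf E(W_k|\mathcal F_{k-m+1})$, it follows that

$$F(x^{k+1})-F(x^k)\le\rho_k(-\alpha+D_k/2)\quad\text{if }\|x^k-\bar x\|\le2\delta. \tag{11}$$

The $D_k$ are bounded and form martingale differences along each residue class modulo $m$. By (5), $\sum\rho_kD_k$ converges a.s.

$4^0$. On this event, let $x^{k_j}\to x'$ with $\|x'-\bar x\|<\delta$. By (11) and the boundedness of $F$ on $X$, the sequence leaves the $2\delta$-ball at a first index $l_j>k_j$. For large $j$ we have $\sum_{k=k_j}^{l_j-1}\rho_k\ge\delta/C_0$. Thus

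$$\limsup_jF(x^{l_j})\le F(x')-\alpha\delta/C_0,$$

and $F(x')>\liminf_kF(x^k)$. Countably many such open $\delta$-balls cover $\{\Delta>\kappa_m\}$, which proves the theorem. □

## 5 Convergence to the global maximum

From now on $\rho_k=k^{-\gamma}$, with $1/2<\gamma\le1$. We say that $x^*$ *attracts* the method if, for each large $k_0$, there is a nonempty relatively open set of initial points in $X$ from which

$$\mathbf P(x^k\to x^*)\ge1-o(1)\qquad(k_0\to\infty),$$

for every measurable choice of nearest points.

**Theorem 5.1** *Let $m\ge1$ and $0<\kappa<\sigma/\sqrt{2m}$. There exist a compact arc $X\subset R^3$, a linear $F$, and i.i.d. noise that has a density and satisfies (4), such that $0$ is the unique maximizer of $F$ on $X$, $\Delta(0)>\kappa$, and $0$ attracts the method.*

**Theorem 5.2** *Let $m=1$, and let the $\varepsilon^k$ be independent standard Gaussian vectors in $R^3$. There exist a union $X$ of three compact arcs and a linear $F$ such that $0$ is the unique maximizer of $F$ on $X$, $\Delta(0)>0$, and $0$ attracts the method.*

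**Remark 5.1** The closest examples known to us are those of J. Li [7] and of S. Li and Hu [8]. There an unconstrained subgradient method with bounded noise converges to a point that is Clarke critical but not limiting critical. The objective is nonsmooth, and the trap comes from a cycle of the rescaled iteration; [8] also proves an avoidance result for Gaussian noise. In our examples the objective is smooth and the noise creates the trap: by Theorem 4.1, there is none when $\sigma=0$. Ziyin, Li, Simon and Ueda [15] obtained convergence to local maxima with constant steps, but their maxima are stationary points.

Replacing $X,F,\varepsilon^k$ by $\lambda X,\lambda^2F(\cdot/\lambda),\lambda\varepsilon^k$ multiplies the iterates, $\sigma$ and $\Delta$ by $\lambda$. By (7), it therefore suffices in Theorem 5.1 to take the parameters of Section 2, with $\sigma^2=m\mu$, and obtain $\Delta(0)\ge G/L$.

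We need three lemmas. Call two sets *$\eta$-close* in a ball if every point of either set in that ball is within $\eta$ of the other set. Let $H_\tau=\Gamma(\mathbb R)-\Gamma(\tau)$.

**Lemma 5.1** *There is $\eta\in(0,1)$ with the following property. Let $Z_0$ be $H_\tau$ or $H_\tau\times\mathbb R$. Let a closed set $Z\ni0$ be $\eta$-close to $Z_0$ in the ball of radius $2m+2$ about $0$. If $\|v-(j-g)e_3\|\le\eta$ with $j\in\{0,\dots,m\}$, then $d_3\ge j-\mu'$ for all $d\in\Pi_Z(v)$.*

**Proof.** By rotation we may take $\tau=0$. Suppose there are counterexamples with $\eta\to0$ and the same $j$ and $Z_0$. Since $\|d\|\le2\|v\|\le2m+2$, a subsequence of the points $d$ converges to some $d^*\in Z_0$. The points of $\Pi_{Z_0}((j-g)e_3)$ lie in the ball and are approximated by points of $Z$. Hence $d^*$ is one of them. Lemma 2.1 gives $d_3^*>j-\mu'$, a contradiction. □

**Lemma 5.2** *Let $A_k$ be $\mathcal F_{k+1}$-measurable, with $\mathbf E(A_k|\mathcal F_k)\ge\mu_*>0$ and $\mathbf E(e^{|A_k|}|\mathcal F_k)\le C_*$. For some $K=K(\mu_*,C_*)$, with probability $1-O(1/k_0)$,*

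$$\sum_{i=l}^{k-1}A_i\ge-K\log k\qquad\text{for all }k_0\le l<k. \tag{12}$$

**Proof.** For $0<\lambda\le1$ we have $e^{-\lambda A}\le1-\lambda A+\lambda^2e^{|A|}$. So $\mathbf E(e^{-\lambda A_k}|\mathcal F_k)\le\varrho<1$ for a small $\lambda$. With $K=2/\lambda$, the inequality for a given pair $(l,k)$ fails with probability at most $k^{-2}\varrho^{k-l}$. Sum over the pairs. □

**Lemma 5.3** *Let numbers $A_k$ satisfy (12), with $k_0$ large in terms of $K$ and $m$. Let $V_{k_0}\le K$ and $k_1\le\infty$. Suppose that, whenever $k<k_1$ and $V_k\le\log^2k$,*

*(a) $V_{k+1}\le\max\{V_k,0\}+K\log k$;*

*(b) $V_{k+1}\le V_k-A_k$, if also $k\ge k_0+m$ and $V_k\ge K$.*

*Then $V_k\le\log^2k$ for all finite $k\le k_1$.*

**Proof.** Assume the bound holds before index $k$. Let $l<k$ be the last index with $l<k_0+m$ or $V_l<K$. By (a), $V_{l+1}\le K+mK\log k$. By (b) and (12), $V_k\le K+(m+1)K\log k\le\log^2k$. □

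**Proof of Theorem 5.1.**

$1^0$. Take

$$\varepsilon^k=(\mu-m\theta_k)e_3+\omega^k, \tag{13}$$

where the $\omega^k$ are independent of each other and of the $\theta_k$, and are uniform on the ball of radius $\min\{\eta/2,\mu\}$ about $0$. Then (4) holds with $\sigma^2=m\mu$.

Fix $\mu''\in(\mu',\mu)$ and put $A_k=J_k-\mu''$, with $\theta_i=0$ for $i<k_0$. We have $\sum_{i=l}^{k-1}J_i\ge m\sum_{i=l}^{k-1}\theta_i-m^2$. Lemma 5.2, applied to $m\theta_k-\mu''$, therefore gives (12) for $A_k$ after enlarging $K$.

$2^0$. Taper the helix by setting

$$\hat\Gamma(\tau)=\big(\tau^{-2}\Gamma_1(\tau),\ \tau^{-2}\Gamma_2(\tau),\ -1/\tau\big),\qquad\tau\ge1. \tag{14}$$

Let $X$ be this curve together with its endpoint $0$, and let $F(x)=Gx_3$. As $\tau\to\infty$, the third component of the unit tangent tends to $1/L$. Limits of normals to the curve are therefore at distance at least $G/L$ from $-Ge_3$. At $0$ the direction $-e_3$ is tangent, so proximal normals there have $\nu_3\ge0$. Hence $\Delta(0)\ge G/L$.

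Uniformly for bounded $t$,

$$\tau^2[\hat\Gamma(\tau+t)-\hat\Gamma(\tau)]=\Gamma(\tau+t)-\Gamma(\tau)+O(1/\tau). \tag{15}$$

Since the height is monotone, only bounded $t$ give points of the left side in a fixed ball.

$3^0$. Put $V_k=(-x_3^k-\sqrt{\rho_k})/\rho_k$, and start at any point with $V_{k_0}<0$. We have

$$V_{k+1}=\big(1+O(1/k)\big)(V_k-d^k_3)+O(k^{\gamma/2-1}), \tag{16}$$

which gives (a). If $0\le V_k\le\log^2k$, then $x^k=\hat\Gamma(\tau)$ with $\tau^{-2}=\rho_k(1+o(1))$. By (15), Lemma 5.1 applies to $Z=(X-x^k)/\rho_k$ and $v=-s^k$ when $k\ge k_0+m$ and $k_0$ is large. Thus $d_3^k\ge J_k-\mu'$, and (16) gives (b).

On the event (12), Lemma 5.3 now yields $0\le-x_3^k\le\sqrt{\rho_k}+\rho_k\log^2k$. Hence $x^k\to0$. □

**Proof of Theorem 5.2.** The noise is now symmetric, so we put the asymmetry into the set.

$1^0$. Consider the walk on three points $z_1=0<z_2<z_3=1$ that adds a standard normal variable and rounds to the nearest point. Let $Q$ be the standard normal tail function. As $z_2\to0$, the transition probabilities have positive limits. The limit chain enters state 3 from either other state with probability $Q(1/2)$, and leaves it with the same probability. Its invariant law therefore has $\pi_3=1/2>\pi_1$. Fix $z_2>0$ so small that the actual invariant law $\pi$ still has $\pi_3>\pi_1$.

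Now run the walk on $\Lambda=\{z_1,z_2,z_3\}+T\mathbb Z$. Say that $z_i+jT$ has type $i$ and period number $j$. The types form an irreducible Markov chain, whose invariant law tends to $\pi$ as $T\to\infty$. From type $i$, the mean change of the period number is

$$\sum_{j\ge1}\Big[Q\big((j-\tfrac12)T+\tfrac12-z_i\big)-Q\big((j-\tfrac12)T-\tfrac12+z_i\big)\Big].$$

After division by $Q((T-1)/2)$, this tends to $-1,0,1$ for $i=1,2,3$. So we can fix $T$ for which the stationary mean increment $\mu_0$ of the walk is positive. The Poisson equation for the finite chain gives numbers $\chi_i\ge0$ such that the position plus $\chi_{\rm type}$ has mean increment $\mu_0$ from every state.

$2^0$. Let $Z_i=\{(0,t,z):t\in\mathbb R,\ z+z_i\in\Lambda\}$, a system of lines of three types. Projection of a standard Gaussian vector $-\varepsilon$ on $Z_i$ is a.s. unique and performs one step of the walk.

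Consequently there is $\eta_1\in(0,1)$ with the following property. Let $Z\ni0$ be a union of three closed sets that are, type by type, $\eta_1$-close to $Z_i$ in the ball of radius $1/\eta_1$. Then every measurable choice $d\in\Pi_Z(-\eta_1e_3-\varepsilon)$ satisfies

$$\mathbf E[d_3+\chi_{{\rm type}(d)}]-\chi_i\ge\mu_0/2. \tag{17}$$

Indeed, along any sequence of such sets with $\eta_1\to0$, the nearest points and their types converge a.s. Since $\|d\|\le2(1+\|\varepsilon\|)$, the left side tends to $\mu_0$ by dominated convergence. The property is invariant under rotations about $e_3$.

$3^0$. Take the three helices

$$\Gamma^i(\tau)=\Big(R\cos\frac{2\pi(\tau-z_i)}T,\ R\sin\frac{2\pi(\tau-z_i)}T,\ \tau\Big).$$

Move any point of $\Gamma^i$ to the origin. After a rotation about $e_3$, the helices converge to $Z_i$ on bounded sets as $R\to\infty$. Fix $R$ so that they are $\eta_1/2$-close to it in the ball of radius $2/\eta_1$.

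Taper them by (14), and let $X$ be their union with $0$, to which we assign type 1. Let $F(x)=\eta_1x_3$. As before, $\Delta(0)>0$, and (15) also holds for points on two different helices.

$4^0$. Put $V_k=(-x_3^k-\sqrt{\rho_k})/\rho_k-\chi_{{\rm type}(x^k)}$, and start with $x_3^{k_0}>-\sqrt{\rho_{k_0}}$. Let $A_k=V_k-V_{k+1}$ if $0\le V_k\le\log^2k$, and $A_k=1$ otherwise. For large $k_0$, (15)–(17) give

$$\mathbf E(A_k|\mathcal F_k)\ge\min\{\mu_0/4,1\},\qquad |A_k|\le {\rm const}\cdot(1+\|\varepsilon^k\|).$$

Thus Lemma 5.2 applies, and (b) holds by definition. With probability tending to one, $\|\varepsilon^k\|\le\log k$ for all $k\ge k_0$, which gives (a). Lemma 5.3 yields $x^k\to0$. □

## 6 Lower bound on a regular feasible set

Arcs are not regular sets. We now obtain the same residual under the assumptions of [5].

**Theorem 6.1** *Let $m\ge1$, $0<\kappa<\sigma/\sqrt{2m}$ and $1/2<\gamma\le1$. There exist a compact regular set $X\subset R^5$, a convex $F\in C^2$ (quadratic if $\gamma=1$), and i.i.d. noise that has a density and satisfies (4), such that $\Delta(0)>\kappa$ and $0$ attracts the method.*

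We again use the parameters of Section 2 and the noise (13), now in $R^5$. A fourth coordinate $r$ will match the size of the helix to the current step. A fifth coordinate $w$ will give the set an interior.

Choose an integer $q\ge3$ so large that $a=\gamma/q$ satisfies $2(\gamma-a)>1$. Put $b=1+(1-\gamma)/a$. Write $y=(h,r)\in R^3\times R$ and $x=(y,w)$. Define

$$S=\{(r^q\Gamma(-v),\,r):\ 0<r\le r_*,\ 0\le v\le r^{2-q}\},$$

$$B=\{y:\|y+e_3\|\le1\},\qquad Y=S\cup B .$$

On $S$ we have $\|h\|=O(r^2)$, so $Y$ is compact. Fix $r_*$ so small that $\|h\|<r$ on $S$. Then the lower edge of $S$, where $h_3=-r^2$, lies in the interior of $B$. With $\varphi(y)=\operatorname{dist}(y,Y)$ and $W=\operatorname{diam}Y$, put

$$\psi(x)=\max\{\varphi(y)-w,\ w-W\},\qquad X=\{\psi\le0\},$$

$$F(x)=Gh_3+\frac a{b+1}|r|^{b+1}+Mw .$$

Here $M=C_1+4$, where $C_1$ bounds on $X$ the norm of the first four components of the stochastic gradient.

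**Lemma 6.1** *The set $X$ is regular.*

**Proof.** $1^0$. Let $\nu$ be a proximal normal to $Y$ at $(h,r)\in S$, with $r<r_*$. Varying $r$ at fixed $v$ gives

$$\langle\nu,(qh,r)\rangle=0. \tag{18}$$

On the lower edge this holds because $\nu=0$.

We claim that, for each $\bar y\in Y$ and for $p\in Y$ near $\bar y$,

$$|\langle\nu,p-\bar y\rangle|\le{\rm const}\cdot\|\nu\|\,\|p-\bar y\|^2,\qquad\nu\in N_Y^L(p). \tag{19}$$

This is a form of the semismoothness of sets studied by Gfrerer and Outrata [6]. It suffices to check proximal normals, with $p$ and $\bar y$ in the same closed piece, $B$ or $S\cup\{0\}$. For the ball, (19) is clear. For $\bar y=0$ and $p=(h,r)\in S$, it follows from (18) and $\|h\|=O(r^2)$.

For $\bar y\in S$, use the smooth embedding $\Theta(r,\lambda)=(r^q\Gamma(-\lambda r^{2-q}),r)$ of the rectangle $(0,r_*]\times[0,1]$. Let $\bar y=\Theta(\bar z)$ and $p=\Theta(z)$. For $z$ near $\bar z$, both directions $\pm(z-\bar z)$ are feasible at $z$. Hence $\nu$ is orthogonal to $\Theta'(z)(z-\bar z)=p-\bar y+O(\|p-\bar y\|^2)$. This proves (19).

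$2^0$. Let $\mathcal D(y)=\{(y-p)/\varphi(y):p\in\Pi_Y(y)\}$ for $y\notin Y$, and $\mathcal D(y)=\{\nu\in N^L_Y(y):\|\nu\|\le1\}$ for $y\in Y$. This mapping is bounded and has a closed graph. Put $\overline\partial\varphi=\operatorname{co}\mathcal D$.

Outside $Y$, expansion (8) follows from the calculus rules, because

$$\varphi^2(y)=\|y\|^2-\max_{p\in Y}\big(2\langle p,y\rangle-\|p\|^2\big).$$

At $\bar y\in Y$, take $\nu\in\mathcal D(y)$ and the corresponding nearest point $p$. Then

$$\varphi(y)-\langle\nu,y-\bar y\rangle=-\langle\nu,p-\bar y\rangle,\qquad\|p-\bar y\|\le2\|y-\bar y\|.$$

So (19) gives (8). Hence $\varphi$ and $\psi$ are generalized differentiable.

$3^0$. Suppose $\psi(x)=0$ and $0\in\overline\partial\psi(x)$. Then both terms of the maximum are active, so $\varphi(y)=W$, and also $0\in\overline\partial\varphi(y)$. But any two nearest points $p,p'$ satisfy $\langle y-p,y-p'\rangle=W^2-\|p-p'\|^2/2>0$. This is a contradiction. □

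**Lemma 6.2** *We have $\Delta(0)\ge G/L$.*

**Proof.** We estimate the distance from $-\nabla F(0)=(-Ge_3,-M)$ to a proximal normal $(\nu,\nu_5)$ at a point $(y,w)\in X$ near $0$. If $w>\varphi(y)$, the normal is zero.

If $w=\varphi(y)>0$, take $p\in\Pi_Y(y)$. Locally $X$ contains the cone $\{w'\ge\|y'-p\|\}$, whose boundary is smooth at $(y,w)$. Thus $\|\nu\|=|\nu_5|$, and the distance is at least $(M-G)/\sqrt2>G$.

If $w=0$, then $\nu$ is a proximal normal to $Y$. For $y\in B$ near $0$, we have $\nu_3\ge0$, and the distance is at least $G$. For $y\in S\setminus B$, the unit vector $u=(-\Gamma'(-v)/L,0)$ is a feasible tangent direction. Hence $\|\nu+Ge_3\|\ge\langle-Ge_3-\nu,u\rangle\ge G/L$. □

The next lemma is a version of exact penalization by the distance function [1].

**Lemma 6.3** *If $-w>\varphi(y)$, then $\Pi_X(y,w)=\Pi_Y(y)\times\{0\}$.*

**Proof.** For $(y',w')\in X$ we have $w'\ge0$ and $\|y-y'\|\ge\max\{\varphi(y)-w',0\}$. The squared distance to $(y,w)$ is therefore at least

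$$\varphi^2(y)+w^2+2w'\big(|w|-\varphi(y)\big).$$

So nearest points have $w'=0$, and hence $y'\in Y$. □

**Proof of Theorem 6.1.** It remains to prove attraction. Put

$$\bar r_k=k^{-a},\qquad u_k=r_k/\bar r_k,\qquad V_k=-h_3^k/\rho_k.$$

Note that $\bar r_k^{\,q}=\rho_k$. Start at any point of $X$ within $\rho_{k_0}$ of $(\rho_{k_0}\Gamma(0),\bar r_{k_0},0)$. By Lemma 6.3 and the choice of $M$, all later iterates have $w=0$, and their $y$-components are obtained by projection on $Y$.

Fix a small $\delta>0$, and let $k_1\le\infty$ be the first index with $|u_k-1|>\delta$. For $k\le k_0+m$ we have $u_k=1+o(1)$ as $k_0\to\infty$, so $k_1>k_0+m$.

$1^0$. We apply Lemma 5.3 with $A_k=J_k-\mu''$. We have $V_{k_0}\le1$ and

$$V_{k+1}=(1+O(1/k))(V_k-d_3^k),$$

which gives (a).

Let $k_0+m\le k<k_1$ and $V_k\le\log^2k$. A point of $Y$ within $O(\rho_k)$ of $y^k$ has $r<r_*$ and $|h_3|=O(\rho_k\log^2k)=o(r^2)$. It lies on $S$, since $h_3\le-r^2/2$ on $B$. In particular, $y^k$ has parameter $v_k=V_k/u_k^q$.

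Write the parameters of such a point as $v=v_k-t$ and $r=r_k+\rho_kt'$. The corresponding point of $Z=(Y-y^k)/\rho_k$ is

$$\Big(u_k^q\big[\Gamma(-v_k+t)-\Gamma(-v_k)\big]+O(\rho_k\bar r_k^{-1}\log^2k),\ \ t'\Big).$$

The error tends to zero. If $V_k\ge K\ge4m+4$ and $\delta$ is small, all $|t|,|t'|\le2m+2$ are admissible. So, for a small fixed $\delta$ and large $k_0$, $Z$ is $\eta$-close to $H_{-v_k}\times\mathbb R$ in the ball of radius $2m+2$.

The first four components of $-s^k$ are within $\eta/2+o(1)$ of $(J_k-g)e_3$. Lemma 5.1 gives $d_3^k\ge J_k-\mu'$, and (b) follows. Hence, on the event (12), $V_k\le\log^2k$ up to index $k_1$.

$2^0$. We show that $k_1=\infty$ with probability tending to one. Let $k_0+m\le k<k_1$. By (9) and (18), applied at $y^{k+1}$,

$$s_4^k+d_4^k=O(\|h^{k+1}\|/r_{k+1})=O(\rho_k\bar r_k^{-1}\log^2k).$$

Also $s_4^k=ar_k^b+\bar\varepsilon^k_4+O(\rho_k)$. Since $\rho_k\bar r_k^{\,b-1}=1/k$ and $\bar r_k/\bar r_{k+1}=1+a/k+O(k^{-2})$, we obtain

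$$u_{k+1}=u_k+\frac ak\,(u_k-u_k^b)-\frac{\rho_k}{\bar r_{k+1}}\bar\varepsilon_4^k+O\big(k^{-2(\gamma-a)}\log^2k\big). \tag{20}$$

The last term is summable. The noise series is an average of $m$ series of independent centered terms, each with total variance $O(\sum_{k\ge k_0}k^{-2(\gamma-a)})=o(1)$. By Kolmogorov's inequality, with probability tending to one, the last two terms of (20) sum to at most $\delta/4$ in absolute value over every interval of these indices.

Suppose that $k_1<\infty$ and $u_{k_1}>1+\delta$. Let $l\in[k_0+m,k_1)$ be the last index with $u_l\le1+\delta/4$. The second term of (20) is $O(1/k_0)$ at $l$. It is nonpositive for $l<k<k_1$, because $b\ge1$. Thus $u_{k_1}\le1+\delta/2+O(1/k_0)$, a contradiction. The case $u_{k_1}<1-\delta$ is symmetric.

Therefore $k_1=\infty$. It follows that $r_k\to0$ and $\|h^k\|=O(r_k^2)$, so $x^k\to0$. □

## 7 Concluding Remarks

For smooth objectives, the conclusion of [5, Theorem 5.1] can be supplemented by $\Delta\le\kappa_m$ when nearest points are used. It cannot be supplemented by any bound below $\sigma/\sqrt{2m}$. The averaging window plays no role in the conclusion of that theorem, yet it determines the order of the worst residual. Decreasing the steps does not remove this residual.

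The constant is exact for every $m$ if $s^k$ is instead the mean of $m$ fresh independent samples at $x^k$. Theorem 4.1, with window one and variance $\sigma^2/m$, then gives $\sigma/\sqrt{2m}$. The proofs of Theorems 5.1 and 6.1 apply with independent binomial variables $J_k$.

For moving averages with $m>1$, our two bounds differ by a factor less than $\sqrt2$, and we do not determine the exact constant. The attraction in our examples is local, and the sets are not semialgebraic. For Gaussian noise we claim neither a sharp constant nor a regular feasible set.
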